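\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathbb A}
\newcommand{\D}{\mathbb D}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Darling--Erd\H{o}s Theorems and Integral Tests for Empirical Copula Processes without Smoothness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider i.i.d.\ vectors with continuous margins and a nondegenerate copula. In dimension two this excludes only the two Fr\'echet bounds, and no differentiability is assumed. For the $L^p$ norms, $1\le p\le\infty$, of the empirical copula process we prove a Darling--Erd\H{o}s theorem and an exact test for upper and lower functions, both expressed through fixed-sample tail probabilities. We deduce a Gumbel limit for the standardized rank statistic for a change in the copula. For $p<\infty$, the smallest permutation $p$-value over all splits of the sample, multiplied by $2\log n\log\log n$, is asymptotically standard exponential. The underlying theorem also covers Brownian motion in any separable Banach space.
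\end{abstract}

\section{Introduction}

This paper determines how the empirical copula process crosses high levels when it is followed through all sample sizes. We find the limit law of its running maximum, its upper and lower functions, and the null distribution of standardized change-point statistics. The copula is only required to be nondegenerate in the sense of Section 2.1.

Let $\mathbf X_1,\mathbf X_2,\ldots$ be i.i.d.\ in $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\ldots,F_d$ and copula $C$. The vectors $\mathbf U_i=(F_1(X_{1i}),\ldots,F_d(X_{di}))$ have distribution function $C$. For a finite set $I$ of indices, let $G_I$ be the empirical distribution function of $(\mathbf U_i)_{i\in I}$, and let $G_{jI}^-$ be its marginal quantile functions, with $G_{jI}^-(0)=0$. The empirical copula (Deheuvels, 1979)
\[
C_I(\bu):=G_I\big(G_{1I}^-(u_1),\ldots,G_{dI}^-(u_d)\big),\qquad \bu\in[0,1]^d,
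\]
depends only on the ranks within the subsample. We use the subscript $n$ for $I=\{1,\ldots,n\}$ and put
\[
\A_n:=\sqrt n\,(C_n-C),\qquad \alpha_n:=\sqrt n\,(G_n-C).
\]
Throughout, $\|\cdot\|$ is the norm of $L^p([0,1]^d,d\bu)$ for a fixed $p\in[1,\infty]$. The choices $p=2$ and $p=\infty$ give the Cram\'er--von Mises and Kolmogorov--Smirnov statistics.

Weak convergence of $\A_n$ in the uniform norm holds under continuity conditions on the partial derivatives of $C$, and may fail without them (Fermanian et al., 2004; Segers, 2012). B\"ucher, Segers and Volgushev (2014) allow a null set of discontinuities by weakening the topology. For twice continuously differentiable copulas, Bouzebda and Zari (2008) approximated $\A_n$ by one Gaussian process in $\bu$ and $n$. They deduced a law of the iterated logarithm. They left open the application to change points, for which they pointed to R\'emillard (2010) and to the integral tests of Cs\"org\H{o}, Horv\'ath and Szyszkowicz (1997). The test of B\"ucher, Kojadinovic, Rohmer and Segers (2014) compares the empirical copulas before and after each split. It gives little weight to early and late splits, and its limit law depends on $C$ and its derivatives. A recent alternative is due to Huang and Song (2026).

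Putting all splits on the same scale leads to a problem of the type solved for sums by Darling and Erd\H{o}s (1956). Extensions to Euclidean norms are in Horv\'ath (1993) and Dierickx and Einmahl (2018), and statistical uses in Cs\"org\H{o} and Horv\'ath (1997). The almost sure counterpart is the integral test of Erd\H{o}s (1942). It was proved for the Kolmogorov--Smirnov statistic by Chung (1949), and multivariate versions were obtained by Adler and Brown (1986). For results in infinite dimensions, with Hilbertian or smooth norms, see Kuelbs (1975) and Albin (1992). We know of no theorem of either type for $\A_n$, even when $C$ is smooth.

There are two difficulties. First, the method of Pickands (1969) needs the local structure of the Gaussian limit where its variance is largest, and this varies from one copula to another. Second, without smoothness the Gaussian limit can give the wrong centering (Proposition \ref{example}). Nevertheless, for every nondegenerate copula and every $p$, we prove that
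\begin{equation}\label{main}
\sup_{x}\Big|\PP\Big(\max_{k\le n}\|\A_k\|\le x\Big)-\exp\Big(-\log\log n\sum_{k=1}^n\frac{\PP(\|\A_k\|>x)}{k}\Big)\Big|\longrightarrow0 .
\end{equation}
No constant in this formula depends on $C$, $d$ or $p$.

As in the sojourn method of Berman (1982), see also Aldous (1989) and Albin (1990), we compute a crossing probability by dividing the mean time spent above the level by the mean duration of one visit. The main point is that, at typical crossing points, our nonsmooth functional is linear on the relevant scale. This follows from an approximate monotonicity in the sample size and an averaging argument.

Section 2 introduces the Gaussian processes and states the main results. Section 3 treats the change-point problem and gives explicit forms for smooth copulas. All proofs are in Section 4.

\section{Main results}

\subsection{Gaussian processes}

The Kiefer process $\mathscr K$ associated with $C$ is the continuous centered Gaussian process with
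\[
\EE\,\mathscr K(\bu,s)\mathscr K(\bv,t)=(s\wedge t)\{C(\bu\wedge\bv)-C(\bu)C(\bv)\}.
\]
For a function $x$ on the cube, write $x_j(t)=x(1,\ldots,t,\ldots,1)$, with $t$ in position $j$, and $\vec x(\bu)=(x_1(u_1),\ldots,x_d(u_d))$. A copula is Lipschitz, so by Rademacher's theorem it is differentiable almost everywhere, with partial derivatives in $[0,1]$. For almost every $\bu$ we may therefore define
\[
Lx(\bu):=x(\bu)-\nabla C(\bu)\cdot\vec x(\bu),\qquad \mathscr K^*(\cdot,t):=L\mathscr K(\cdot,t).
\]
For smooth $C$, this is the process used by Bouzebda and Zari. The unit ball of the Cameron--Martin space of $\mathscr K(\cdot,1)$ is
\[
\cS=\Big\{\bu\mapsto\int_{[\mathbf 0,\bu]}g\,dC:\ \int g\,dC=0,\ \int g^2\,dC\le1\Big\}.
\]
Put $\sigma:=\max_{h\in\cS}\|Lh\|$. For $p=\infty$, $\sigma^2$ is the essential supremum of ${\rm Var}\,\mathscr K^*(\bu,1)$. For $p=2$, it is the largest eigenvalue of the covariance operator of $\mathscr K^*(\cdot,1)$.

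We call $C$ \emph{nondegenerate} if ${\rm Var}\,\mathscr K^*(\bu,1)>0$ on a set of positive Lebesgue measure, or equivalently if $\sigma>0$.

\begin{remark}\rm
Suppose that all $2^d$ orthants with some vertex $\bu$ have positive mass. The same is then true of nearby vertices. At such a vertex, $1\{\mathbf U\le\bu\}$ is not almost surely an affine function of the indicators $1\{U_j\le u_j\}$, so $C$ is nondegenerate. This covers every copula with a nonzero absolutely continuous part: take a density point of the set where that part has positive density. For $d=2$ the condition reads $(u_1+u_2-1)^+<C(\bu)<u_1\wedge u_2$. Since the open square is connected, it holds somewhere unless $C$ is one of the two Fr\'echet bounds.
\end{remark}

\subsection{Darling--Erd\H{o}s theorem and integral test}

For large $n$, set $a_n:=(2\log\log n)^{1/2}$, $M_n:=\max_{k\le n}\|\A_k\|$ and
\[
\Lambda_n(x):=\log\log n\sum_{k=1}^n\frac{\PP(\|\A_k\|>x)}{k},\qquad b_n:=\inf\{x:\Lambda_n(x)\le1\}.
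\]

\begin{theorem}\label{DE}
Let $C$ be nondegenerate and $1\le p\le\infty$. Then $b_n\sim\sigma a_n$ and, for every real $z$,
\[
\Lambda_n(b_n+\sigma z/a_n)\to e^{-z},\qquad
\PP\big(a_n(M_n-b_n)/\sigma\le z\big)\to\exp(-e^{-z}).
\]
In particular, (\ref{main}) holds.
\end{theorem}

\begin{theorem}\label{IT}
Let $C$ be nondegenerate, $1\le p\le\infty$, and let $(\phi_n)$ be positive and nondecreasing. Then $\PP(\|\A_n\|>\phi_n\mbox{ infinitely often})$ equals $0$ or $1$ according as
\[
\sum_{n\ge1}\frac{\phi_n^2}{n}\,\PP(\|\A_n\|>\phi_n)
\]
converges or diverges.
\end{theorem}

Both results come from a theorem on functionals of Brownian motion. Let $\gamma$ be a centered Gaussian measure on a separable Banach space $(E,|\cdot|)$, whose Cameron--Martin space $H$ is dense in $E$. Let $\cS$ be the closed unit ball of $H$, which is compact in $E$. Let $W$ be an $E$-valued Brownian motion such that $W(1)$ has law $\gamma$. For $\Psi:E\to\mathbb R$ put
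\[
f_s(x):=e^{s/2}\,\Psi(e^{-s/2}x).
\]
We use the following conditions.
\begin{enumerate}
\item[(H.1)] $\Psi$ is Lipschitz and $\Psi(0)=0$. The limit $N(x)=\lim_{s\to\infty}f_s(x)$ exists for every $x$ and is a seminorm, with $\sigma:=\max_\cS N>0$.
\item[(H.2)] There are Borel sets $\cG_\lambda$, with $\gamma(E\setminus\cG_\lambda)\le e^{-\lambda^2}$ for large $\lambda$, such that for all $y,y'\in E$
\[
\limsup_{\lambda\to\infty}\ \sup_{s\ge\lambda,\ x\in\cG_\lambda}\lambda\{f_s(x+y/\lambda)-f_s(x+y'/\lambda)\}\le N(y-y').
\]
\item[(H.3)] The random variables $Z_1,Z_2,\ldots$ are defined on the same space as $W$. For some $\delta,K>0$ and all $k\ge1$, $x\ge0$,
\[
\PP\big(|Z_k-\sqrt k\,\Psi(W(k)/k)|>k^{-\delta}\big)\le Kk^{-2},\qquad \PP(Z_k>x)\le Ke^{-x^2/K}.
\]
\end{enumerate}

\begin{theorem}\label{general}
Under {\rm (H.1)--(H.3)}, the conclusions of Theorems \ref{DE} and \ref{IT} hold with $Z_k$ in place of $\|\A_k\|$ throughout.
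\end{theorem}

\begin{remark}\rm
Given (H.1), condition (H.2) holds whenever $\Psi$ is regular at $0$ in the sense of Clarke (1983). It is trivial when $\Psi$ is a seminorm. Thus Theorem \ref{general} applies to $|W(k)|/\sqrt k$ for every nonzero Brownian motion in a separable Banach space, with no condition on the norm. By Fact 3 below, it also applies to $\sup|\alpha_k|$ for every $C$.
\end{remark}

\section{Applications}

\subsection{The change-point problem}

For $I\subset\{1,\ldots,n\}$ with $k$ elements, $0<k<n$, and complement $I^c$, put
\[
\D_I:=\Big(\frac{k(n-k)}n\Big)^{1/2}(C_I-C_{I^c}),\qquad \D_{n,k}:=\D_{\{1,\ldots,k\}}.
\]
The standardized change-point statistic, and the permutation $p$-value of the two-sample test at the split $k$, are
\[
T_n:=\max_{0<k<n}\|\D_{n,k}\|,\qquad
\pi_{n,k}:=\binom nk^{-1}\#\{I:\ \#I=k,\ \|\D_I\|\ge\|\D_{n,k}\|\}.
\]
Both are functions of the ranks. The next theorem gives their behavior when there is no change, that is, for i.i.d.\ observations.

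\begin{theorem}\label{CP}
Let $C$ be nondegenerate.
\begin{enumerate}
\item[(i)] If $1\le p\le\infty$, then $\PP\big(a_n(T_n-b_n)/\sigma\le z\big)\to\exp(-2e^{-z})$ for every real $z$.
\item[(ii)] If $1\le p<\infty$, then for every $x>0$
\[
\PP\Big(2\log n\,\log\log n\,\min_{0<k<n}\pi_{n,k}>x\Big)\to e^{-x}.
\]
\end{enumerate}
\end{theorem}

By (ii), the $n-1$ two-sample tests behave asymptotically like $2\log n\log\log n$ independent tests. The limit is distribution-free, and the statistic involves neither a bandwidth nor an estimated derivative. We do not claim (ii) for $p=\infty$, and we claim no rate of convergence.

\subsection{Smooth copulas and the law of the iterated logarithm}

Put $\bar H(x):=\PP(\|\mathscr K^*(\cdot,1)\|>x)$ and $b_n^*:=\inf\{x:\bar H(x)\le(\log n\log\log n)^{-1}\}$. Let $V_j=\{\bu\in[0,1]^d:0<u_j<1\}$. The following condition is taken from Segers (2012).
\begin{enumerate}
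\item[(S)] For all $i,j$, the derivative $\partial_jC$ exists and is continuous on $V_j$, the derivative $\partial_i\partial_jC$ exists and is continuous on $V_i\cap V_j$, and $|\partial_i\partial_jC(\bu)|\max\{u_i(1-u_i),u_j(1-u_j)\}$ is bounded.
\end{enumerate}

\begin{corollary}\label{smooth}
Let $C$ be nondegenerate and satisfy {\rm (S)}. Then $b_n$ may be replaced by $b_n^*$ in Theorems \ref{DE} and \ref{CP}, and the series in Theorem \ref{IT} may be replaced by $\sum n^{-1}\phi_n^2\bar H(\phi_n)$.
\end{corollary}

For example, take $p=2$ and let $\sigma^2=\kappa_1=\cdots=\kappa_r>\kappa_{r+1}\ge\cdots$ be the covariance eigenvalues of $\mathscr K^*(\cdot,1)$. Zolotarev (1961) showed that $\bar H(x)\sim\Pi\cdot\PP(\sigma^2\chi_r^2>x^2)$, where $\Pi=\prod_{i>r}(1-\kappa_i/\sigma^2)^{-1/2}$. Hence
\[
a_nb_n^*/\sigma=2\log\log n+\tfrac r2\log\log\log n+\log\{\Pi/\Gamma(r/2)\}+o(1),
\]
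and under (S) the series becomes $\sum n^{-1}\phi_n^{\,r}\exp\{-\phi_n^2/(2\sigma^2)\}$.

In general the fixed-sample tails cannot be replaced by $\bar H$. A comparable effect for sums, where truncated variances are needed, was found by Einmahl (1989).

\begin{proposition}\label{example}
For $p=\infty$ there is a bivariate copula, with density at most $2$, such that $\limsup_n(b_n^*-b_n)=\infty$.
\end{proposition}

\begin{remark}\rm
Take $\phi_n=(1\pm\eps)\sigma a_n$ for large $n$. Lemma \ref{rough} and (\ref{coupling}) below give $\PP(\|\A_n\|>\phi_n)=(\log n)^{-(1\pm\eps)^2+o(1)}$. So Theorem \ref{IT} contains the law of the iterated logarithm, $\limsup\|\A_n\|/a_n=\sigma$ almost surely, for every nondegenerate copula.
\end{remark}

\section{Proofs}

We begin in the setting of Theorem \ref{general}. Constants $K$ may change from line to line, and $\cB$ is the closed unit ball of $E$. We write $Y$ for a vector with law $\gamma$, $\bar\Phi$ for the standard normal tail, and $Q_s(v):=\gamma(f_s>v)$.

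The process $Y_s:=e^{-s/2}W(e^s)$ is stationary, continuous and strong Markov. Given $Y_s=x$, the vector $Y_{s+t}$ has the law of $e^{-t/2}x+(1-e^{-t})^{1/2}Y$. All the $f_s$ have the same Lipschitz constant, and
\begin{equation}\label{scale}
f_{s+t}(x)=e^{t/2}f_s(e^{-t/2}x).
\end{equation}

\noindent{\bf Fact 1} (Adler, 1990, Theorem 2.1; Ledoux and Talagrand, 1991, Section 3.1). Let $q$ be a continuous seminorm and $\sigma_q=\max_\cS q$. Let $V$ be $q(Y)$ or $\sup_{0\le s\le1}q(Y_s)$. Then $\EE V<\infty$, $\PP(V>\EE V+\sigma_qx)\le2e^{-x^2/2}$ for $x>0$, and $x^{-2}\log\PP(V>x)\to-1/(2\sigma_q^2)$ as $x\to\infty$.

\medskip\noindent{\bf Fact 2.} Let the event $A$ depend on $(Y_r)_{r\le s}$ and the event $B$ on $(Y_r)_{r\ge s+t}$, where $t\ge0$. With $\rho=e^{-t/2}$,
\[
\PP(A\cap B)\le\{\PP(A)\PP(B)\}^{1/(1+\rho)},\qquad
|\PP(A\cap B)-\PP(A)\PP(B)|\le\rho\{\PP(A)\PP(B)\}^{1/2}.
\]
These are the hypercontractive inequality of Nelson (1973) and the spectral gap inequality for the Ornstein--Uhlenbeck semigroup, applied to $\PP(A|Y_s)$ and $\PP(B|Y_{s+t})$.

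\begin{lemma}\label{rough}
Assume {\rm (H.1)} and let $\lambda\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $R\ge1$ and $\eps>0$ there is $c>0$ such that eventually
\[
\PP\big(Y_s\notin\lambda(R\cS+\eps\cB)\mbox{ for some }s\in[0,1]\big)\le e^{-(R^2/2+c)\lambda^2}.
\]
Moreover, eventually $|f_s-N|\le K\eps\lambda$ on $\lambda(R\cS+\eps\cB)$ for all $s\ge\lambda/2$.
\item[(b)] If $v\sim\sigma\lambda$, then $Q_s(v)$ and $\PP(\sup_{s\le r\le s+1}f_r(Y_r)\ge v)$ both equal $e^{-(1/2+o(1))\lambda^2}$, uniformly in $s\ge\lambda/2$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.} The gauge $q$ of $R\cS+\eps\cB$ has $\sigma_q<1/R$, so Fact 1 gives the first bound. We have $f_s(\lambda x)/\lambda=f_{s-2\log\lambda}(x)$, and the convergence in (H.1) is uniform on the compact set $R\cS$. The Lipschitz property gives the second bound. For (b), use (a) with $R=2$ and Fact 1 with $q=N$, and let $\eps\downarrow0$. \hfill$\Box$

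\subsection*{The crossing probability}

Let $\lambda\to\infty$ along an arbitrary sequence. A continuous function $v=v_\lambda$ on $\mathbb R$ is an \emph{admissible boundary} if
\[
\sup_s|v(s)/\lambda-\sigma|\to0,\qquad \sup_{|s-s'|\le\lambda^{-2}}\lambda|v(s)-v(s')|\to0.
\]
For such a boundary put $g_s(x):=\lambda\{f_s(x)-v(s)\}/\sigma$.

\begin{proposition}\label{block}
Assume {\rm (H.1)} and {\rm (H.2)}, and let $v$ be admissible. Let $I=I_\lambda\subset[2\lambda,\infty)$ be a closed interval with length between $e^{\lambda^2/4}$ and $2e^{\lambda^2/4}$, and put $J(z):=\lambda^2\int_I\gamma(g_s>z)\,ds$. Then, for every real $z$,
\[
J(z)\sim e^{-z}J(0),\qquad \PP\Big(\sup_{s\in I}g_s(Y_s)\ge0\Big)\sim\tfrac12J(0).
\]
\end{proposition}

Since $I_\lambda$ is arbitrary, these relations are uniform in $I$.

\medskip\noindent{\it Proof.} Write $J=J(0)$, and let $\mu$ be the measure $\lambda^2ds\otimes\gamma$ on $I\times E$. By Lemma \ref{rough}(b), $J(z)=e^{-(1/4+o(1))\lambda^2}$. By the same estimate, a time interval of bounded length contributes only $e^{-(1/2+o(1))\lambda^2}$ to $J(z)$ or to the crossing probability, which is negligible. Lemma \ref{rough}(a) with $R=1$ and a diagonal argument provide $\eps_\lambda\to0$ such that $\cS_\lambda:=\lambda(\cS+\eps_\lambda\cB)$ satisfies
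\begin{equation}\label{local}
\lambda^2|I|\ \PP(Y_s\notin\cS_\lambda\mbox{ for some }s\in[0,1])=o(J).
\end{equation}
In particular, $\mu\{(s,x):x\notin\cS_\lambda\cap\cG_\lambda\}=o(J)$.

\medskip\noindent{\it Step 1: changing the level.} Fix $z,w\in\mathbb R$ and $\eps>0$, and put $t=2w/\lambda^2$. We claim that eventually
\begin{equation}\label{dilate}
\gamma(g_{s+t}>z+w-\eps)\ge e^{-w-\eps}\,\gamma(g_s>z)\qquad\mbox{for all }s\ge2\lambda.
\end{equation}
Expand $Y=\sum\xi_ie_i$, where $(e_i)$ is an orthonormal basis of $H$ and the $\xi_i$ are independent standard normal variables. Let $Y^{(m)}$ be the $m$th partial sum and $\chi^2=\sum_{i\le m}\xi_i^2$. We have $\EE|Y-Y^{(m)}|\to0$. So, given $\eta\in(0,1)$, Fact 1 allows us to fix $m$ with $\PP(|Y-Y^{(m)}|>\eta\lambda)\le e^{-\lambda^2}$ eventually. By Lemma \ref{rough}(b), the event
\[
F=\{g_s(Y)>z,\ |Y-Y^{(m)}|\le\eta\lambda,\ \chi\le(1+\eta)\lambda\}
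\]
has probability $(1-o(1))\gamma(g_s>z)$. On $F$, Lemma \ref{rough}(a) gives
\[
(\sigma-o(1))\lambda\le f_s(Y)\le\sigma\chi+K\eta\lambda.
\]
Hence $|\chi/\lambda-1|\le K\eta$ and $|f_s(Y)/\lambda-\sigma|\le K\eta$ on $F$.

Let $\theta=e^{t/2}$ and $Y'=Y+(\theta-1)Y^{(m)}$. On $F$ we have $|Y'-\theta Y|\le K\eta/\lambda$, while $f_{s+t}(\theta Y)=\theta f_s(Y)$ by (\ref{scale}). Thus $g_{s+t}(Y')>z+w-K\eta$ on $F$. A change of variables in $\mathbb R^m$ gives, for Borel sets $A$,
\[
\gamma(A)=\EE\big[1_A(Y')\,\theta^me^{-(\theta^2-1)\chi^2/2}\big],
\]
and the weight is at least $e^{-w-K\eta}$ on $F$. Here $K$ does not depend on $\eta$, so (\ref{dilate}) follows.

Now take $w=z'-z+\eps$ and integrate (\ref{dilate}) over $I$. The shift of $I$ by $t$ is negligible, so $\liminf J(z')/J(z)\ge e^{z-z'-2\eps}$. Letting $\eps\downarrow0$ and exchanging $z$ and $z'$ proves the first assertion.

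\medskip\noindent{\it Step 2: local limits.} Consider any sequence of points $(s,x)$ with $s\in I$, $x\in\cS_\lambda\cap\cG_\lambda$ and $g_s(x)$ bounded below. Along a subsequence, $x/\lambda\to h\in\cS$ and $f_s(x)/\lambda\to N(h)$. Necessarily $N(h)=\sigma$, so $h$ has norm one in $H$. The functions $y\mapsto\lambda\{f_s(x+y/\lambda)-f_s(x)\}$ are uniformly Lipschitz. Along a further subsequence they converge pointwise to some $\psi$. By (H.2),
\begin{equation}\label{lip}
\psi(0)=0,\qquad |\psi(y)-\psi(y')|\le N(y-y').
\end{equation}
By (\ref{scale}) and admissibility, for every real $r$ and every convergent sequence $y_\lambda\to y$,
\begin{equation}\label{blow}
g_{s+r/\lambda^2}(x+y_\lambda/\lambda)-g_s(x)\to r/2+\psi(y-rh/2)/\sigma .
\end{equation}
Put $\Delta_r(s,x):=g_{s+r/\lambda^2}(x)-g_s(x)$. Its limit is $r/2+\psi(-rh/2)/\sigma$, and $|\psi(-rh/2)|\le\sigma|r|/2$. Since the sequence was arbitrary, we conclude that for fixed $r$ and $z$
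\begin{equation}\label{mono}
{\rm sign}(r)\,\Delta_r(s,x)\ge-o(1)\quad\mbox{uniformly on }\{x\in\cS_\lambda\cap\cG_\lambda,\ g_s(x)>z\}.
\end{equation}

\medskip\noindent{\it Step 3: most local limits are linear.} Fix $r$ and let $\beta(a)=\min\{(a+2)^+,4\}$. In the integral
\[
\int\{\beta(g_s(x)+\Delta_r(s,x))-\beta(g_s(x))\}\,d\mu
\]
everything cancels except the contributions of two time intervals of length $|r|/\lambda^2$. So the integral is $o(J)$. By (\ref{scale}), $\Delta_r$ is bounded on $I\times\cS_\lambda$ by a constant $K_r$. There the integrand vanishes outside $\{g_s(x)>-2-K_r\}$, a set of measure $O(J)$ by Step 1. In view of (\ref{mono}), the integral of the absolute value is $o(J)$ as well. Therefore
\[
\int_{\{|g_s(x)|\le1\}}\min(|\Delta_r|,1)\,d\mu=o(J).
\]
Call $(s,x)$ \emph{regular} if $x\in\cS_\lambda\cap\cG_\lambda$ and $|\Delta_r(s,x)|\le\zeta$ for all integers $r$ with $|r|\le1/\zeta$. If $\zeta=\zeta_\lambda\to0$ slowly enough, the set $\mathcal N$ of irregular points with $|g_s(x)|\le1$ satisfies
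\begin{equation}\label{irreg}
\mu(\mathcal N)=o(\zeta J).
\end{equation}

Apply Step 2 to a sequence of regular points with $|g_s(x)|\le1$. Then (\ref{blow}) shows that $\psi(rh)=r\sigma$ for every integer $r$. By (\ref{lip}), for positive integers $r$,
\begin{equation}\label{squeeze}
r\sigma-N(rh-y)\le\psi(y)\le N(rh+y)-r\sigma .
\end{equation}
A subgradient $\ell$ of $N$ at $h$ satisfies $\ell\le\sigma$ on $\cS$ and $\ell(h)=\sigma$. Hence $\ell=\sigma\langle h,\cdot\rangle_H$ on $H$. As $H$ is dense, $\ell$ is unique, so $N$ is G\^ateaux differentiable at $h$. Letting $r\to\infty$ in (\ref{squeeze}) gives $\psi=\ell$. (This squeezing argument is in the spirit of Fitzpatrick, 1984.) Note that $\ell(Y)$ is centered normal with variance $\sigma^2$.

Given $Y_s=x$, we may write $Y_{s+r/\lambda^2}=x+y_\lambda/\lambda$ with $y_\lambda\to\sqrt r\,Y-rh/2$. The limit in (\ref{blow}) is then $\sqrt r\,\ell(Y)/\sigma-r/2$, whose law does not depend on the subsequence. Consequently, along every sequence of regular points with $g_s(x)\to0$,
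\begin{equation}\label{future}
\PP\big(g_{s+r/\lambda^2}(Y_{s+r/\lambda^2})>0\,\big|\,Y_s=x\big)\to\bar\Phi(\sqrt r/2),\qquad r>0.
\end{equation}

\medskip\noindent{\it Step 4: late returns.} Cut $I$ into consecutive closed intervals $I_j$ of length $\lambda^{-2}$, the last possibly shorter. Put $F_j=\{\sup_{I_j}g_s(Y_s)\ge0\}$ and $q_j=\PP(F_j)$. Given $Y_s=x\in\cS_\lambda$, relation (\ref{scale}) and the Lipschitz property yield
\begin{equation}\label{incr}
|g_{s+r/\lambda^2}(Y_{s+r/\lambda^2})-g_s(x)|\le K(r+\sqrt r\,|Y|)+o(1),\qquad0\le r\le2,
\end{equation}
where $Y$ is the Gaussian vector in the transition. Use the strong Markov property at the first time in $I_j$ at which $g_s(Y_s)\ge0$. For every $s$ in the interval of length $\lambda^{-2}$ following $I_j$, this gives
\[
q_j\le2\gamma(g_s>-K)+\PP(Y_r\notin\cS_\lambda\mbox{ for some }r\in I_j).
\]
Average over $s$ and sum over $j$. Step 1 and (\ref{local}) show that $\sum q_j=O(J)$.

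By Lemma \ref{rough}(b), $q_j\le e^{-2\lambda^2/5}$. Fact 2 therefore gives
\[
\PP(F_j\cap F_{j+i+1})\le(q_jq_{j+i+1})^{1/2}\exp\Big\{-\frac{2\lambda^2}5\tanh\frac{i}{4\lambda^2}\Big\}.
\]
The exponential is at most $e^{-i/25}$ for $i\le8\lambda^2$, and at most $e^{-\lambda^2/3}$ for larger $i$. There are $O(\lambda^2e^{\lambda^2/4})$ values of $i$. So, for fixed $M$,
\begin{equation}\label{late}
\sum_j\sum_{i\ge M-1}\PP(F_j\cap F_{j+i+1})\le(Ke^{-M/25}+o(1))J.
\end{equation}

\medskip\noindent{\it Step 5: conclusion.} Let $\tau$ be the first $s\in I$ with $g_s(Y_s)\ge0$, and let $P_I=\PP(\tau<\infty)$. By Step 4, $P_I=O(J)$. Put $\tau'=\tau+\zeta V/\lambda^2$, where $V$ is uniform on $[0,1]$ and independent of $W$. The purpose of this delay is the bound
\[
\PP\big((\tau',Y_{\tau'})\in\mathcal N\big)\le\frac{\lambda^2}\zeta\,\EE\int_I1_{\mathcal N}(s,Y_s)\,ds=\frac{\mu(\mathcal N)}\zeta=o(J).
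\]
Outside an event of probability $o(J)$, a finite $\tau$ lies at distance at least one from the ends of $I$ and $Y_\tau\in\cS_\lambda$. In that case $g_\tau(Y_\tau)=0$, and (\ref{incr}) shows that $g_{\tau'}(Y_{\tau'})\to0$ in conditional probability, uniformly. Hence, on $\{\tau<\infty\}$ and outside an event of probability $o(J)$, the point $(\tau',Y_{\tau'})$ is regular and $g_{\tau'}(Y_{\tau'})=o(1)$.

Now $J$ is the expectation of $\lambda^2\int_I1\{g_s(Y_s)>0\}\,ds$. Times before $\tau'$ contribute at most $\zeta P_I=o(J)$. The contribution of times after $\tau'+M/\lambda^2$ is bounded by (\ref{late}). For the times in between we use the strong Markov property at $\tau'$ and (\ref{future}). This gives
\[
\Big|J-P_I\int_0^M\bar\Phi(\sqrt r/2)\,dr\Big|\le(Ke^{-M/25}+o(1))J.
\]
Since $\int_0^\infty\bar\Phi(\sqrt r/2)\,dr=2$, letting $M\to\infty$ completes the proof. \hfill$\Box$

\begin{corollary}\label{poisson}
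Assume {\rm (H.1)} and {\rm (H.2)}, and let $v$ be admissible. Let $S\subset[2\lambda,\infty)$ be a closed interval with $\log|S|\sim\lambda^2/2$, and put $\Theta(v):=\frac{\lambda^2}2\int_SQ_s(v(s))\,ds$. Then, for every real $z$,
\[
\Theta(v+\sigma z/\lambda)\sim e^{-z}\Theta(v),\qquad
\PP\big(f_s(Y_s)<v(s)\mbox{ for all }s\in S\big)-e^{-\Theta(v)}\to0.
\]
\end{corollary}

\noindent{\it Proof.} Divide $S$ into intervals as in Proposition \ref{block}, separated by gaps of length $\lambda^2$. There are $e^{(1/4+o(1))\lambda^2}$ of them. By Lemma \ref{rough}(b), $\Theta(v)=e^{o(\lambda^2)}$, whereas the gaps contribute at most $e^{-(1/4+o(1))\lambda^2}$ to $\Theta$ and to the crossing probability. By Fact 2, treating the intervals as independent costs at most $e^{-\lambda^2/2}$ per interval. Their crossing probabilities tend to zero uniformly, so both assertions follow from Proposition \ref{block}. \hfill$\Box$

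\subsection*{Proof of Theorem \ref{general}.}

For $k\le t\le k+1$, the variable $\sqrt t\,\Psi(W(t)/t)$ differs from its value at $k$ by at most $K(k^{-1/2}|W(t)-W(k)|+k^{-3/2}|W(k)|)$. After decreasing $\delta$, condition (H.3) therefore gives
\begin{equation}\label{transfer}
\PP\Big(\sup_{\log k\le s\le\log(k+1)}|Z_k-f_s(Y_s)|>k^{-\delta}\Big)\le Kk^{-2}.
\end{equation}

\noindent{\it The limit law.} Take $\lambda=a_n$, $k_0=\lceil e^{2\lambda}\rceil$ and $S=[\log k_0,\log(n+1)]$. Consider constant boundaries $v\sim\sigma\lambda$. By the tail bound in (H.3), the indices $k<k_0$ contribute $o(1)$ to $\Lambda_n(v)$ and to $\PP(M_n>v)$. Since $k_0^{-\delta}=o(1/\lambda)$, relation (\ref{transfer}) and Corollary \ref{poisson} give
\[
\Lambda_n(v)=(1+o(1))\Theta(v)+o(1),\qquad\PP(M_n\le v)=e^{-\Theta(v)}+o(1).
\]
Lemma \ref{rough}(b), used with $(1\pm\eps)\lambda$, shows that $\Theta((1+\eps)\sigma\lambda)\to0$ and $\Theta((1-\eps)\sigma\lambda)\to\infty$. So $v_n:=\inf\{v:\Theta(v)\le1\}$ satisfies $v_n\sim\sigma\lambda$. The quantity $\Theta(v_n+\sigma z/\lambda)\sim e^{-z}\Theta(v_n)$ is at most one for $z>0$ and exceeds one for $z<0$. Hence $\Theta(v_n)\to1$. It follows that $\Lambda_n(v_n+\sigma z/\lambda)\to e^{-z}$, that $b_n=v_n+o(1/\lambda)$, and that the Gumbel limit holds. Monotonicity in $x$ then gives (\ref{main}).

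\medskip\noindent{\it The integral test.} If $(\phi_k)$ is bounded, the series diverges, because $Z_k$ converges in law to the unbounded variable $N(Y)$. Also $\sup_kZ_k=\infty$ almost surely, by the first part. So assume $\phi_k\to\infty$. By the tail bound in (H.3), replacing $\phi_k$ by $\min\{\phi_k,(\log k)^{2/3}\}$ for $k\ge2$ affects neither the convergence of the series nor the probability in question. We make this replacement.

Start from a large integer $k_1$. Put $\lambda_i=\phi_{k_i}/\sigma$, and let $k_{i+1}$ be the least integer with $\log k_{i+1}\ge\log k_i+e^{\lambda_i^2/4}$. With $I_i=[\log k_i,\log k_{i+1}]$, define
\begin{gather*}
J_i=\lambda_i^2\int_{I_i}Q_s(\phi_{k_i})\,ds,\qquad
\Sigma_i=\sum_{k_i\le k<k_{i+1}}\frac{\phi_k^2}k\,\PP(Z_k>\phi_k),\\
B_i=\{Z_k>\phi_k\mbox{ for some }k_i\le k<k_{i+1}\},\qquad
B_i^\pm=\Big\{\sup_{I_i}f_s(Y_s)\ge\phi_{k_i}\pm2/\lambda_i\Big\}.
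\end{gather*}
Proposition \ref{block} gives $\PP(B_i^\pm)\asymp J_i$. Call $i$ \emph{flat} if $\phi_{k_{i+1}}\le\phi_{k_i}+1/\lambda_i$. By (\ref{transfer}), almost surely for all large $i$,
\begin{equation}\label{incl}
B_i\mbox{ implies }B_i^-,\qquad\mbox{and }B_i^+\mbox{ implies }B_i\mbox{ if $i$ is flat.}
\end{equation}
For flat $i$, relation (\ref{transfer}) and Proposition \ref{block} give $\Sigma_i\asymp J_i$, up to summable errors.

If $i$ is not flat, then $\lambda_{i+1}^2>\lambda_i^2+2/\sigma$. Hence $e^{-\lambda_i^2/6}$ is summable over such $i$, and so is $J_i$. The tail bound in (H.3) implies $\phi_k^2\,\PP(Z_k>\phi_k)\le K\,\PP(Z_k>\phi_k)^{9/10}$. With Lemma \ref{rough}(b) and (\ref{transfer}), this shows that $\Sigma_i\le e^{-\lambda_i^2/6}$ up to summable errors. Thus the series converges if and only if $\sum J_i<\infty$.

In the convergent case, apply the Borel--Cantelli lemma to the events $B_i^-$. In the divergent case, let $\nu_m$ count the flat $i\le m$ for which $B_i^+$ occurs. Then $\EE\nu_m\to\infty$. By Fact 2, the covariance of the indicators of $B_i^+$ and $B_j^+$ is at most $e^{-(|i-j|-1)/2}\{\PP(B_i^+)\PP(B_j^+)\}^{1/2}$. So ${\rm Var}\,\nu_m\le K\EE\nu_m$. Chebyshev's inequality and monotonicity give $\nu_m\to\infty$ almost surely, and (\ref{incl}) finishes the proof. \hfill$\Box$

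\subsection*{Proof of Theorems \ref{DE} and \ref{IT}.}

Take $W(t)=\mathscr K(\cdot,t)$. Let $E$ be the closure of its Cameron--Martin space in the supremum norm $|\cdot|$. Every $x\in E$ is continuous, with $x(\mathbf 0)=0$ and $x_j(0)=x_j(1)=0$. Regard $C$ as a distribution function on $\mathbb R^d$, and define
\[
\Gamma_sx(\bu):=x(\bu)+e^{s/2}\{C(\bu-e^{-s/2}\vec x(\bu))-C(\bu)\},\qquad\Psi(x):=\|\Gamma_0x\|.
\]
Then $f_s(x)=\|\Gamma_sx\|$, and $|\Gamma_sx-\Gamma_sx'|\le(d+1)|x-x'|$. Put $N(x)=\|Lx\|$ and
\[
\cG_\lambda=\{x\in E:\ |x(\bu)-x(\bv)|\le\lambda^2|\bu-\bv|_\infty^{1/3}\mbox{ for all }\bu,\bv\}.
\]
Elements of $\cG_\lambda$ satisfy $|x|\le\lambda^2$. We have $\EE(Y(\bu)-Y(\bv))^2\le d|\bu-\bv|_\infty$, so the theorems of Kolmogorov and Fernique give $\gamma(E\setminus\cG_\lambda)\le Ke^{-\lambda^4/K}$. Also $\Gamma_sx\to Lx$ almost everywhere as $s\to\infty$. We now verify (H.1)--(H.3).

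\medskip\noindent{\it Conditions {\rm (H.1)} and {\rm (H.2)} for $p=\infty$.} Let $|x|,|x'|\le r$, put $w=x-x'$, and let $\omega_w$ be the modulus of continuity of $w$ for $|\cdot|_\infty$. Fix $\bu$. Let $\mathbf b$ and $\mathbf a$ be the coordinatewise projections of $\bu-\vec x(\bu)$ and $\bu-\vec x'(\bu)$ on the cube. Both lie in the box $\mathcal Q=\{\bv\in[0,1]^d:|\bv-\bu|_\infty\le r\}$.

A projection can change coordinate $j$ only if $u_j$ is within $r$ of $0$ or $1$, and then $|w_j(u_j)|\le\omega_w(r)$. In all cases, therefore, $|b_j-a_j+w_j(u_j)|\le\omega_w(r)$. So for almost every $\bv\in\mathcal Q$,
\[
|w(\bu)+\nabla C(\bv)\cdot(\mathbf b-\mathbf a)|\le|Lw(\bv)|+(2d+1)\omega_w(r)\le N(w)+(2d+1)\omega_w(r).
\]
Mollify $C$, integrate along segments parallel to $\mathbf b-\mathbf a$ in the interior of $\mathcal Q$, and pass to the limit. This gives the same bound for $|w(\bu)+C(\mathbf b)-C(\mathbf a)|=|\Gamma_0x(\bu)-\Gamma_0x'(\bu)|$. After rescaling, for all $x,x'\in E$,
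\[
|f_s(x)-f_s(x')|\le N(x-x')+(2d+1)\,\omega_{x-x'}\big(e^{-s/2}\max(|x|,|x'|)\big).
\]
This implies (H.2). With $x'=0$ it gives $\limsup f_s(x)\le N(x)$. Almost everywhere convergence gives $\liminf f_s(x)\ge N(x)$, so (H.1) holds.

\medskip\noindent{\it Conditions {\rm (H.1)} and {\rm (H.2)} for $p<\infty$.} Dominated convergence gives $\Gamma_sx\to Lx$ in $L^p$, and hence (H.1). Write $R_sx=\Gamma_sx-Lx$. We show that there is $\eps(\lambda)\to0$ such that
\begin{equation}\label{strict}
\|R_sx'-R_sx\|\le\eps(\lambda)|x'-x|+2d\lambda^{-2}\qquad(s\ge\lambda,\ x\in\cG_\lambda,\ |x'|\le2\lambda^2).
\end{equation}
Taking $x'=x+y/\lambda$ and $x'=x+y'/\lambda$ then gives (H.2).

Let $\kappa=e^{-s/2}$ and $r_0=\kappa\lambda^{-2}$. Let $\mathbf T$ and $\mathbf T'$ be independent and uniform on $[0,1]^d$, and put $\mathbf V=\mathbf T-\kappa\vec x(\mathbf T)+r_0\mathbf T'$. Suppose $t\mapsto t-\kappa x_j(t)$ maps two points at distance $D$ into an interval of length $r_0$. Then $D\le r_0+\kappa\lambda^2D^{1/3}$, so $D\le\max\{2r_0,(2\kappa\lambda^2)^{3/2}\}=2r_0$ for large $\lambda$. The coordinates of $\mathbf V$ are independent, and it follows that $\mathbf V$ has a density bounded by $2^d$.

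Put $r=3\lambda^2e^{-\lambda/2}$, so that $|\mathbf V-\mathbf T|_\infty\le r$, and define
\[
\Omega_r(\bv)=\sup_{0<|\mathbf e|_\infty\le r}|C(\bv+\mathbf e)-C(\bv)-\nabla C(\bv)\cdot\mathbf e|/|\mathbf e|_\infty.
\]
In $R_sx'(\mathbf T)-R_sx(\mathbf T)$, shifting both arguments of $C$ by $r_0\mathbf T'$ costs at most $2d\lambda^{-2}$. Hence, almost surely,
\[
|R_sx'(\mathbf T)-R_sx(\mathbf T)|\le2d\lambda^{-2}+|x'-x|\big\{\Omega_r(\mathbf V)+|\nabla C(\mathbf V)-\nabla C(\mathbf T)|_1\big\}.
\]
Both terms in braces tend to zero in $L^p$, uniformly in $s$ and $x$. For the first, use the density bound and the fact that $\Omega_r\to0$ boundedly almost everywhere. For the second, use the density bound and approximate $\nabla C$ in $L^p([-1,2]^d)$ by a continuous function. This proves (\ref{strict}).

\medskip\noindent{\it Condition {\rm (H.3)}.} We use the following results, valid for every $C$.

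\medskip\noindent{\bf Fact 3.} We have $\PP(|\alpha_k|>x)\le Ke^{-x^2/K}$ for all $k$ and $x\ge0$ (Kiefer, 1961). On a suitable probability space, for some $\delta>0$,
\[
\PP\big(|\alpha_k-k^{-1/2}\mathscr K(\cdot,k)|>k^{-\delta}\big)\le Kk^{-2}
\]
(Berthet and Mason, 2006, Theorem 1; see also Cs\"org\H{o} and Horv\'ath, 1988).

\medskip
With $v_j=G_{jk}^-(u_j)$, we have $|\bv-\bu|_\infty\le k^{-1/2}|\alpha_k|$ and
\begin{equation}\label{decomp}
\A_k(\bu)=\alpha_k(\bv)+\sqrt k\{C(\bv)-C(\bu)\},\qquad
\sqrt k(\bv-\bu)=-\vec\alpha_k(\bv)+O(k^{-1/2}).
\end{equation}
Thus $|\A_k|\le(d+1)|\alpha_k|$, which gives the tail bound. Suppose that $|\alpha_k-Y_{\log k}|\le k^{-\delta}$ and $Y_{\log k}\in\cG_{\log k}$. Then $\alpha_k(\bv)$ and $\vec\alpha_k(\bv)$ are within $K(k^{-\delta}+k^{-1/7})$ of $Y_{\log k}(\bu)$ and $\vec Y_{\log k}(\bu)$. With a smaller $\delta$, we obtain
\begin{equation}\label{coupling}
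\PP\big(|\A_k-\Gamma_{\log k}Y_{\log k}|+|\alpha_k-Y_{\log k}|>k^{-\delta}\big)\le Kk^{-2}.
\end{equation}
So (H.3) holds for $Z_k=\|\A_k\|$, and Theorem \ref{general} applies. \hfill$\Box$

\subsection*{Proof of Theorem \ref{CP}.}

We write w.h.p.\ for ``with probability tending to one''. Let $\lambda=a_n$ and $m=\lfloor n/\log^8n\rfloor$. Primes refer to the sample read in reverse order, so that
\[
\D_{n,k}=(1-k/n)^{1/2}\A_k-(k/n)^{1/2}\A'_{n-k}.
\]
Let $\mathcal E_n$ be the event that $\|\A_k\|$ and $\|\A_k'\|$ are at most $\log n$ for all $k\le n$. By the tail bound, $\PP(\mathcal E_n^c)=O(1/n)$. On $\mathcal E_n$,
\begin{equation}\label{ends}
\big|\,\|\D_{n,k}\|-\|\A_k\|\,\big|\le2\log^{-3}n\qquad(k\le m),
\end{equation}
and symmetrically at the other end. Since $\log(n/m)=O(\log\log n)$, relation (\ref{coupling}) and Fact 1 give
\begin{equation}\label{middle}
\max_{m\le k\le n}(\|\A_k\|+\|\A_k'\|)=O_\PP\big((\log\log\log n)^{1/2}\big).
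\end{equation}
By Theorem \ref{DE}, it follows that $M_m=M_n$ w.h.p.\ and $T_n=\max(M_m,M_m')+o_\PP(1/a_n)$. The variables $M_m$ and $M_m'$ are independent, which proves (i).

For (ii), put $\alpha=x/(2\log n\log\log n)$ and $k_0=\lceil(\log n)^{3/4}\rceil$. Let $\PP^*$ refer to a uniformly random reordering of the given sample, and put $\hat Q_k(v)=\PP^*(\|\D_{n,k}\|\ge v)$. Then $\pi_{n,k}=\hat Q_k(\|\D_{n,k}\|)$. By exchangeability, $\PP(\pi_{n,k}\le\alpha)\le\alpha$. As $k_0\alpha\to0$, we may ignore the splits with $\min(k,n-k)<k_0$.

\medskip\noindent{\it Step 1: the quantiles form an admissible boundary.} For $s\ge2\lambda$ let $v(s)=\inf\{v:Q_s(v)\le\alpha\}$, and extend $v$ as a constant to the left. The law of $f_s(Y)$ is weakly continuous in $s$ and its support is an interval, so $v$ is continuous. By Lemma \ref{rough}(b), $v(s)\sim\sigma\lambda$ uniformly.

Let $t=O(\lambda^{-2})$ and $\theta=e^{t/2}$. For $y\in E$,
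\[
\Gamma_{s+t}y-\Gamma_sy=\theta\{R_s(y/\theta)-R_sy\}+(\theta-1)R_sy.
\]
Apply (\ref{strict}) at the base point $y$, with $y/\theta$ and with $0$ as second point. The norm of this difference is $o(1/\lambda)$, uniformly over $s\ge2\lambda$ and $y\in\cG_\lambda$ with $|y|\le2\lambda$. The excluded $y$ have $\gamma$-measure at most $2e^{-\lambda^2}$. Hence, for some $\eta=o(1/\lambda)$ and all $b$,
\begin{equation}\label{slow}
Q_s(b+\eta)-2e^{-\lambda^2}\le Q_{s+t}(b)\le Q_s(b-\eta)+2e^{-\lambda^2}.
\end{equation}
Use (\ref{slow}) to remove the time shift from (\ref{dilate}), applied to a constant boundary $b\sim\sigma\lambda$. As at the end of Step 1 of Proposition \ref{block}, we get $Q_s(b+\sigma z/\lambda)\sim e^{-z}Q_s(b)$, now for each $s\ge2\lambda$ and uniformly. By the definition of $v(s)$, therefore,
\begin{equation}\label{quant}
Q_s(v(s)+\sigma z/\lambda)\sim e^{-z}\alpha\qquad\mbox{uniformly in }s\ge2\lambda.
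\end{equation}
By (\ref{slow}), the same holds with $Q_{s+t}$ in place of $Q_s$. Hence $v(s+t)=v(s)+o(1/\lambda)$, and $v$ is admissible.

\medskip\noindent{\it Step 2: the splits $k_0\le k\le m$.} The proportion $\PP^*(\|\A_k\|>b)$ is a $U$-statistic of degree $k$, with kernel in $[0,1]$ and mean $\PP(\|\A_k\|>b)$. By Hoeffding (1963, Section 5), it differs from its mean by more than $\log^{-2}n$ with probability at most
\[
2\exp(-2\lfloor n/k\rfloor\log^{-4}n)\le2\exp(-\log^4n).
\]
By Markov's inequality, $\PP^*(\mathcal E_n^c)\le\log^{-2}n$ w.h.p. Note that $\log^{-2}n$ and $k_0^{-2}$ are $o(\alpha)$, and that $k_0^{-\delta}=o(1/\lambda)$.

Fix $\eps>0$ and put $v_k^\pm=v(\log k)\pm\eps\sigma/\lambda$. Combining these bounds with (\ref{ends}), (\ref{coupling}) and (\ref{quant}), we find that w.h.p.
\[
\hat Q_k(v_k^+)<\alpha<\hat Q_k(v_k^-)\qquad\mbox{for all }k_0\le k\le m.
\]
Up to probability $o(1)$, the event $\{\min_{k_0\le k\le m}\pi_{n,k}>\alpha\}$ therefore lies between the two events
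\[
\big\{\|\A_k\|\le v(\log k)\pm2\eps\sigma/\lambda\mbox{ for all }k_0\le k\le m\big\}.
\]
By (\ref{transfer}), (\ref{quant}) and Corollary \ref{poisson}, their probabilities tend to $\exp(-e^{\mp2\eps}x/2)$. These events depend only on the first $m$ observations. The corresponding events at the other end depend only on the last $m$. Letting $\eps\downarrow0$, we see that the probability that $\pi_{n,k}>\alpha$ throughout both end ranges tends to $e^{-x}$.

\medskip\noindent{\it Step 3: the splits $m<k<n-m$.} Put $\nu=(\log\log n)^{1/4}$. By (\ref{middle}), the observed values $\|\D_{n,k}\|$ in this range are uniformly $o_\PP(\nu)$. So it suffices to find $c>0$ such that w.h.p.\ $\hat Q_k(c\nu)>\alpha$ for all these $k$.

By nondegeneracy there is a function $\xi$ with $|\xi|\le1$ such that $\ell(y)=\int\xi\,Ly\,d\bu$ satisfies $\varsigma^2:=\EE\,\ell(Y)^2>0$. We have $\ell(y)\le\|Ly\|$. Also $\ell(\alpha_k)=k^{-1/2}\sum_{i\le k}\vartheta_i$, where the $\vartheta_i=\ell(1\{\mathbf U_i\le\cdot\}-C)$ are i.i.d., bounded and centered, with variance $\varsigma^2$.

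Let $\mathcal F_n$ be the event that $\|\A_k-L\alpha_k\|$ and $\|\A_k'-L\alpha_k'\|$ are at most $\varsigma\nu/5$ for all $m\le k\le n$. The maps $R_s$ are uniformly Lipschitz and tend to zero in $L^p$ uniformly on $3\cS$. Also $R_s(\nu y)=\nu R_{s-2\log\nu}y$. Lemma \ref{rough}(a), with $R=3$ and $\nu$ in place of $\lambda$, and (\ref{coupling}) thus give
\[
\PP(\mathcal F_n^c)\le K\nu^4e^{-9\nu^2/2}+K/m.
\]
By Markov's inequality, $\PP^*(\mathcal F_n^c)\le e^{-\nu^2}$ w.h.p. On $\mathcal F_n$, with $\bar\vartheta$ the mean of $\vartheta_1,\ldots,\vartheta_n$,
\[
\|\D_{n,k}\|\ge\Big(\frac n{k(n-k)}\Big)^{1/2}\sum_{i\le k}(\vartheta_i-\bar\vartheta)-\frac{2\varsigma\nu}5.
\]
The sample standard deviation of the $\vartheta_i$ tends to $\varsigma$. Divide the first term on the right by it. By the Berry--Esseen bound for sampling without replacement (H\"oglund, 1978), the $\PP^*$-distribution function of this ratio is w.h.p.\ within $Km^{-1/2}$ of the standard normal one. Hence w.h.p., for all $m<k<n-m$,
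\[
\hat Q_k(\varsigma\nu/2)\ge\bar\Phi(\nu)-Km^{-1/2}-e^{-\nu^2}>\alpha .
\]
This completes the proof. \hfill$\Box$

\subsection*{Proof of Corollary \ref{smooth}.}

Under (S), Segers (2012, Proposition 4.2) proved that almost surely
\[
\|\A_k-L\alpha_k\|_\infty=O\big(k^{-1/4}(\log k)^{1/2}(\log\log k)^{1/4}\big).
\]
Put $Z_k=\|\mathscr K^*(\cdot,k)\|/\sqrt k$. By Fact 3, $\|\A_k\|-Z_k=O(k^{-\delta})$ almost surely for some $\delta>0$. Theorem \ref{general} applies to $Z_k$ with $\Psi=N$, and $\PP(Z_k>x)=\bar H(x)$. The maxima of $Z_k$ and $\|\A_k\|$ over $k\le n$ are w.h.p.\ attained at indices $k\ge e^{2a_n}$. They therefore differ by $o_\PP(1/a_n)$, and so $b_n=b_n^*+o(1/a_n)$. Finally, the implications (\ref{incl}) are unaffected by an almost sure perturbation of order $k^{-\delta}$. So the test for $Z_k$ also applies to $\|\A_k\|$. \hfill$\Box$

\subsection*{Proof of Proposition \ref{example}.}

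Choose increasing integers $n_j$ with $4^{-j}a_{n_j}\to\infty$. We first construct a Lipschitz function $g$ on $[0,1]$ with the following properties: $g(0)=g(1)=0$, $g'=\pm1$ almost everywhere, and for each $j\ge1$ the mean of $g'$ over any interval of length at least $1/n_j$ has modulus at most $1-4^{-j}$.

Let $r_0(u)={\rm sign}(1/2-u)$. For $j\ge1$, let $r_j(u)=-1$ if the fractional part of $m_ju$ is below $4^{-j}$, and $r_j(u)=1$ otherwise. Choose the even integers $m_j$ successively, so large that the integrals of $r_0\cdots r_j$ and of $(1-2\cdot4^{-j})r_0\cdots r_{j-1}$ over any interval differ by at most $4^{-j}/(2n_j)$. The product $g'=\prod r_j$ converges almost everywhere, and its primitive has the required properties.

Let $C(u,v)=uv+g(u)v(1-v)$. Its density is $1+g'(u)(1-2v)\in[0,2]$, and $\partial_2C$ is Lipschitz. For $|\theta|\le1$ put
\[
L_\theta x(u,v)=x(u,v)-\{v+\theta v(1-v)\}x_1(u)-\partial_2C(u,v)x_2(v),\qquad V_\theta(u,v)={\rm Var}\,L_\theta Y(u,v).
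\]
Both signs of $g'$ occur with positive measure in every interval, so $\sigma^2=\max_{u,v}\max(V_1,V_{-1})$. The function $V_\theta$ is continuous and vanishes on the boundary of the square. It is quadratic in $\theta$ with leading coefficient $u(1-u)v^2(1-v)^2$, so
\[
V_\theta(u,v)\le\sigma^2-(1-\theta^2)u(1-u)v^2(1-v)^2.
\]
Consequently the seminorm $N_j(x)=\sup\{|L_\theta x|:|\theta|\le1-4^{-j}\}$, which is at most $3|x|$, satisfies $\max_\cS N_j\le\sigma-c4^{-j}$ for some $c>0$.

Let $k\le n=n_j$. In (\ref{decomp}), the increment of $C$ in its first coordinate involves the mean $\theta$ of $g'$ over an interval. Either $|\theta|\le1-4^{-j}$, or the interval is shorter than $1/n$ and replacing $\theta$ by $0$ costs at most $n^{-1/2}$. The argument for (\ref{coupling}) thus gives $\|\A_k\|\le N_j(Y_{\log k})+K'$, where $K'$ is an almost surely finite variable not depending on $j$ or $k$. Fact 1 and a union bound over unit time intervals yield $M_n\le(\sigma-c4^{-j})a_n+O_\PP(1)$. By Theorem \ref{DE}, $b_n\le(\sigma-c4^{-j})a_n+O(1)$.

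On the other hand, $\bar H(x)\ge\bar\Phi(x/\sigma)$, so $b_n^*\ge\sigma a_n-o(1)$. Hence $b_{n_j}^*-b_{n_j}\to\infty$. \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem{} Adler, R.~J. (1990). {\em An Introduction to Continuity, Extrema, and Related Topics for General Gaussian Processes}. IMS, Hayward.

\bibitem{} Adler, R.~J. and Brown, L.~D. (1986). Tail behaviour for suprema of empirical processes. {\em Ann. Probab.} {\bf 14}, 1--30.

\bibitem{} Albin, J.~M.~P. (1990). On extremal theory for stationary processes. {\em Ann. Probab.} {\bf 18}, 92--128.

\bibitem{} Albin, J.~M.~P. (1992). On the general law of iterated logarithm with application to selfsimilar processes and to Gaussian processes in $\mathbb R^n$ and Hilbert space. {\em Stochastic Process. Appl.} {\bf 41}, 1--31.

\bibitem{} Aldous, D. (1989). {\em Probability Approximations via the Poisson Clumping Heuristic}. Springer, New York.

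\bibitem{} Berman, S.~M. (1982). Sojourns and extremes of stationary processes. {\em Ann. Probab.} {\bf 10}, 1--46.

\bibitem{} Berthet, P. and Mason, D.~M. (2006). Revisiting two strong approximation results of Dudley and Philipp. {\em IMS Lecture Notes Monogr. Ser.} {\bf 51}, 155--172.

\bibitem{} Bouzebda, S. and Zari, T. (2008). Strong approximation of empirical copula processes by Gaussian processes. arXiv:0811.3330.

\bibitem{} B\"ucher, A., Kojadinovic, I., Rohmer, T. and Segers, J. (2014). Detecting changes in cross-sectional dependence in multivariate time series. {\em J. Multivariate Anal.} {\bf 132}, 111--128.

\bibitem{} B\"ucher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. {\em Ann. Statist.} {\bf 42}, 1598--1634.

\bibitem{} Chung, K.-L. (1949). An estimate concerning the Kolmogoroff limit distribution. {\em Trans. Amer. Math. Soc.} {\bf 67}, 36--50.

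\bibitem{} Clarke, F.~H. (1983). {\em Optimization and Nonsmooth Analysis}. Wiley, New York.

\bibitem{} Cs\"org\H{o}, M. and Horv\'ath, L. (1988). A note on strong approximations of multivariate empirical processes. {\em Stochastic Process. Appl.} {\bf 28}, 101--109.

\bibitem{} Cs\"org\H{o}, M. and Horv\'ath, L. (1997). {\em Limit Theorems in Change-Point Analysis}. Wiley, Chichester.

\bibitem{} Cs\"org\H{o}, M., Horv\'ath, L. and Szyszkowicz, B. (1997). Integral tests for suprema of Kiefer processes with application. {\em Statist. Decisions} {\bf 15}, 365--377.

\bibitem{} Darling, D.~A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. {\em Duke Math. J.} {\bf 23}, 143--155.

\bibitem{} Deheuvels, P. (1979). La fonction de d\'ependance empirique et ses propri\'et\'es. {\em Acad. Roy. Belg. Bull. Cl. Sci. (5)} {\bf 65}, 274--292.

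\bibitem{} Dierickx, G. and Einmahl, U. (2018). A general Darling--Erd\H{o}s theorem in Euclidean space. {\em J. Theoret. Probab.} {\bf 31}, 1142--1165.

\bibitem{} Einmahl, U. (1989). The Darling--Erd\H{o}s theorem for sums of i.i.d.\ random variables. {\em Probab. Theory Related Fields} {\bf 82}, 241--257.

\bibitem{} Erd\H{o}s, P. (1942). On the law of the iterated logarithm. {\em Ann. of Math.} {\bf 43}, 419--436.

\bibitem{} Fermanian, J.-D., Radulovi\'c, D. and Wegkamp, M. (2004). Weak convergence of empirical copula processes. {\em Bernoulli} {\bf 10}, 847--860.

\bibitem{} Fitzpatrick, S. (1984). Differentiation of real-valued functions and continuity of metric projections. {\em Proc. Amer. Math. Soc.} {\bf 91}, 544--548.

\bibitem{} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.} {\bf 58}, 13--30.

\bibitem{} H\"oglund, T. (1978). Sampling from a finite population: a remainder term estimate. {\em Scand. J. Statist.} {\bf 5}, 69--71.

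\bibitem{} Horv\'ath, L. (1993). The maximum likelihood method for testing changes in the parameters of normal observations. {\em Ann. Statist.} {\bf 21}, 671--680.

\bibitem{} Huang, S. and Song, X. (2026). Detecting copula structural changes: a smooth testing approach. arXiv:2610.09351.

\bibitem{} Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. {\em Pacific J. Math.} {\bf 11}, 649--660.

\bibitem{} Kuelbs, J. (1975). Sample path behavior for Brownian motion in Banach spaces. {\em Ann. Probab.} {\bf 3}, 247--261.

\bibitem{} Ledoux, M. and Talagrand, M. (1991). {\em Probability in Banach Spaces}. Springer, Berlin.

\bibitem{} Nelson, E. (1973). The free Markoff field. {\em J. Funct. Anal.} {\bf 12}, 211--227.

\bibitem{} Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. {\em Trans. Amer. Math. Soc.} {\bf 145}, 51--73.

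\bibitem{} R\'emillard, B. (2010). Goodness-of-fit tests for copulas of multivariate time series. SSRN 1729982.

\bibitem{} Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. {\em Bernoulli} {\bf 18}, 764--782.

\bibitem{} Zolotarev, V.~M. (1961). Concerning a certain probability problem. {\em Theory Probab. Appl.} {\bf 6}, 201--204.

\end{thebibliography}
\end{document}
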